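# Correcting sensor attacks with little memory: upper and lower bounds in the noise-free case

Claude

*Autonomous unpublished manuscript*

**Abstract.** A noise-free autonomous linear system of order $n$ is observed through $N$ sensors, of which a fixed unknown set of at most $t$ is attacked. For maximally secure systems, the majority vote of Tang, Kuijper, Chong, Mareels and Leckie can be run with $Nn$ real registers. We ask how far this number can be lowered. If the registers are updated linearly, the minimum for these systems is exactly $n+2t\lceil n/(N-2t)\rceil$, so nothing can be saved when $N=2t+1$. If the update may switch between linear maps, then $2n-1$ registers and $O(N^2+N\log n)$ bits suffice for every system. Correction is then achieved after the smallest number of samples for which any method can guarantee it. The construction uses exact zero tests and may take time exponential in $N$. Among semialgebraic correctors its register count is optimal within a factor of two, and a list version is exactly optimal for maximally secure systems when $N-t$ divides $N$. On some systems such correctors need $\Omega(tn)$ registers to identify the attacked sensors, or to decide as early as each particular received signal allows.

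## I. Introduction

A device that corrects sensor attacks cannot tell at first which measurements are genuine. The usual remedy is to keep a separate record of every sensor until the records can be compared. Its memory then grows with the product of the number of sensors and the order of the plant, although it only has to deliver one state vector.

Tang et al. [1] give a particularly transparent scheme of this kind. In a *maximally secure* system, $n$ samples of any one sensor determine the trajectory. Their Algorithm 2 forms one estimate from each sensor and takes a majority vote, which can be done with $n$ registers per sensor. The memory-efficient observers of [5], [6] also use memory proportional to the number of sensors.

The majority of a list can be found while storing a single entry, by cancelling unequal entries in pairs [9]. That method does not apply directly here. All votes arrive in parallel, one coordinate at a time, and each is written in a different basis. For a generic system, no pair of sensors can be caught in a contradiction during the first $\lfloor n/2\rfloor$ samples. By then about $Nn/2$ numbers have been received.

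We first show that a linear memory update cannot improve on the vote of [1] when $N=2t+1$. Our main result is that a switched linear update can. For every system, maximally secure or not, it is enough to keep $2n-1$ of the received numbers and a finite amount of bookkeeping. There is no loss in the number of attacks corrected or in the guaranteed latency.

The table gives the number of real registers for a maximally secure system. The lower bounds in the last two rows hold for all semialgebraic updates.

| Task | Lower bound | Upper bound |
|---|---|---|
| Correction with linear update, $2t<N$ | $n+2t\lceil \frac{n}{N-2t}\rceil$ | the same |
| Correction, $2t<N$ | $n$ | $\lfloor \frac{nN}{N-t}\rfloor\le 2n-1$ |
| A finite list containing the state, $t<N$ | $n\lfloor \frac{N}{N-t}\rfloor$ | $\lfloor \frac{nN}{N-t}\rfloor$ |

Sections II and III fix the notation and the model of memory. Section IV settles the linear case. Section V contains the algorithm, the main theorem and a comparison with earlier work. Section VI proves lower bounds for nonlinear correctors. Section VII gives two examples, and Section VIII concludes.

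## II. Notation

- The set of sensors is $\mathcal N=\{1,\dots,N\}$, and $\bar J=\mathcal N\setminus J$.
- For $u\in\mathbb R^N$ and $J\subseteq\mathcal N$, we write $u(J)=\sum_{i\in J}u_i$.
- For a signal $\eta:\mathbb Z_+\to\mathbb R^N$, the set of its nonzero components is $\operatorname{supp}(\eta)$, and $\|\eta\|=|\operatorname{supp}(\eta)|$.
- The first $k$ samples of a component $r_i$ form the vector $r_i^k=(r_i(0),\dots,r_i(k-1))^T$. Stacking these over $i\in J$ gives $r_J^k$.
- "At time $k$" means after $r(0),\dots,r(k-1)$ have been read.
- The forward shift is $\sigma$.

## III. Problem statement

As in [1], let $\Sigma$ be given by $R(\sigma)y=0$, where $R(\xi)$ is a nonsingular $N\times N$ real polynomial matrix. Its order is $n=\deg\det R(\xi)\ge1$. We fix an observable realization, so that the trajectories are

$$y_i(k)=C_iA^kx,\qquad x\in\mathbb R^n .$$

Recovering $y$ is equivalent to recovering $x$. Define the matrices $\Phi_i^k$ and $\Phi_J^k$ by $y_i^k=\Phi_i^kx$ and $y_J^k=\Phi_J^kx$. The received signal is $r=y+\eta$, where $\eta$ is the attack.

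**Definition III.1 (Security index at time $k$).** Let

$$\delta_k=\min_{x\ne0}\,\bigl|\{i:\Phi_i^kx\neq0\}\bigr| .$$

By the Cayley–Hamilton theorem, for $k\ge n$ this is the security index $\delta$ of [1], [2]. The system is *maximally secure* if $\delta=N$, that is, if every $\Phi_i^n$ is invertible.

**Definition III.2 (Corrector).** A *corrector of order $m$* has a mode $q_k$ in a finite set and a register vector $z_k\in\mathbb R^m$. It starts from a fixed $q_0$ and $z_0=0$, and evolves by

$$(q_{k+1},z_{k+1})=F_k(q_k,z_k,r(k)),$$

where each $F_k$ is semialgebraic. Its output at time $k$ is an arbitrary function of $(k,q_k,z_k)$.

- The corrector is *linear* if it has one mode and every $F_k$ is linear.
- It is *switched linear* if two conditions hold for each $k$ and $q_k$. First, $q_{k+1}$ depends only on which of finitely many linear forms in $(z_k,r(k))$ vanish. Second, for each value of $q_{k+1}$, the vector $z_{k+1}$ is linear in $(z_k,r(k))$.

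Semialgebraic maps may be discontinuous. They include arithmetic, comparisons, medians and finite case distinctions, but they cannot pack two arbitrary real numbers into one register. As usual for the order of an observer, we count the data carried from one time step to the next. Coefficients that depend only on the model and on time are not counted, nor is workspace within an update.

**Definition III.3 (Correction).** A corrector *corrects $t$ attacks at time $k$* if its output at time $k$ equals $x$ for all $x$ and all $\eta$ with $\|\eta\|\le t$.

With unlimited memory, this is possible if and only if

$$2t<\delta_k \tag{1}$$

by [3, Proposition 2]. We seek the order needed to correct attacks whenever (1) holds.

## IV. Linear correctors

A linear corrector may apply any decision rule to its registers. The class therefore contains every bank of linear observers followed by a vote or another memoryless selection rule.

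**Theorem IV.1 (Minimal order of a linear corrector).** *Let $\Sigma$ be maximally secure and let $2t<N$. The smallest order of a linear corrector that corrects $t$ attacks at some time is*

$$n+2t\left\lceil\frac{n}{N-2t}\right\rceil .$$

*This order is sufficient at time $n$.*

*Proof.* Put $c=\lceil n/(N-2t)\rceil$. Suppose that a linear corrector of order $m$ succeeds at time $k$. Then $z_k=\sum_iK_ir_i^k$ for some matrices $K_i$. Let $Z_i=\operatorname{im}K_i$, and number the sensors greedily so that each increment

$$c_i=\dim(Z_1+\dots+Z_i)-\dim(Z_1+\dots+Z_{i-1})$$

is as large as possible. Then $c_1\ge\dots\ge c_N$.

The map $x\mapsto\sum_iK_i\Phi_i^kx$ is injective modulo $Z_1+\dots+Z_{2t}$. Indeed, suppose that $\sum_iK_i\Phi_i^kx=\sum_{i\le2t}K_ie_i$. The state $x$ with attacks $-e_i$ on sensors $1,\dots,t$ then gives the same $z_k$ as the state $0$ with attacks $e_i$ on sensors $t+1,\dots,2t$. Hence $x=0$.

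It follows that $\sum_{i>2t}c_i\ge n$, so $c_{2t+1}\ge c$. Therefore $m\ge\sum_ic_i\ge n+2tc$.

For the converse, let $m=n+2tc$, and note that $m\le Nc$. Take an $m\times n$ Vandermonde matrix $V$ with distinct nodes. Split its rows into blocks $V_1,\dots,V_N$ of at most $c$ rows each. The vectors $V_i(\Phi_i^n)^{-1}r_i^n$ can be accumulated linearly in $m$ registers. Together they differ from $Vx$ in at most $tc$ entries. If two states $x,x'$ are compatible with the same registers, then $Vx$ and $Vx'$ agree in at least $m-2tc=n$ entries, so $x=x'$. ∎

For $N=2t+1$ the minimum is $Nn$. In this case one full estimate per sensor, as in [1], is optimal among linear correctors, however long they wait.

## V. Attack correction with fewer than $2n$ registers

Fix an integer $m\ge n$ and put

$$\theta=\frac{n}{m+1},\qquad \kappa=1-\theta,\qquad \varepsilon=\frac1{mN^2}.$$

The main case is $m=2n-1$, where $\theta=\kappa=1/2$.

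### A. Discarding or compressing

**Definition V.1 (Consistent set).** A set $J\subseteq\mathcal N$ is *consistent at time $k$* if $r_J^k\in\operatorname{im}\Phi_J^k$. The empty set is consistent.

A set of unattacked sensors is consistent at all times. For $S\subseteq\mathcal N$ and a family $\mathcal H$ of subsets of $S$, define the vector space

$$\mathcal D_k(S,\mathcal H)=\bigl\{(d_i)_{i\in S}:\ d_i\in\mathbb R^k,\ \ d_J\in\operatorname{im}\Phi_J^k\text{ for all }J\in\mathcal H\bigr\}.$$

This space is determined by $k$, $S$, $\mathcal H$ and the model. It contains $r_S^k$ whenever all members of $\mathcal H$ are consistent.

The next lemma is the basis of the algorithm. Either some weighting of $S$ is certain to put a fraction at least $\kappa$ of its mass on attacked sensors, or the entire record of $S$ fits into $m$ registers.

**Lemma V.2 (Discard or compress).** *For every nonempty $S\subseteq\mathcal N$ and every time $k$, at least one of the following holds.*

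*(a) There is a probability vector $u$ supported in $S$ with $u(J)\le\theta$ for every consistent $J\subseteq S$.*

*(b) There is a family $\mathcal H$ of at most $N+1$ consistent subsets of $S$ with $\dim\mathcal D_k(S,\mathcal H)\le m$.*

*Proof.* Suppose that (a) fails. Then $\min_u\max_Ju(J)>\theta$, where $J$ ranges over the consistent subsets of $S$. By the minimax theorem there is a probability distribution $\mu$ on these subsets such that

$$p_i:=\sum_{J\ni i}\mu_J>\theta\qquad\text{for all }i\in S .$$

The vector $p$ is a convex combination of indicator vectors in $\mathbb R^S$. By Carathéodory's theorem we may assume that the support $\mathcal H$ of $\mu$ has at most $N+1$ members.

Let $\mathcal D=\mathcal D_k(S,\mathcal H)$. The $k|S|$ coordinate functionals span the dual of $\mathcal D$. Choose a basis among them, and let $b_i$ be the number of chosen coordinates that belong to sensor $i$. Thus $\sum_{i\in S}b_i=\dim\mathcal D$.

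For $J\in\mathcal H$, the chosen coordinates belonging to $J$ are independent on $\mathcal D$. They are linear functions of $d_J$, which lies in a space of dimension at most $n$. Hence $\sum_{i\in J}b_i\le n$. If $\mathcal D\ne\{0\}$, averaging over $J$ gives

$$\theta\dim\mathcal D<\sum_{i\in S}p_ib_i=\sum_{J\in\mathcal H}\mu_J\sum_{i\in J}b_i\le n .$$

So $\dim\mathcal D<m+1$, and (b) holds. ∎

We call a set of coordinates that forms a basis of the dual of $\mathcal D$ an *information set*. Every element of $\mathcal D$ is a linear function of its entries on such a set.

### B. The algorithm

Each sensor carries a weight $\omega_i\in[0,1]$. Throughout, $S=\{i:\omega_i>0\}$ is the set of sensors still in use. All choices below are made by fixed rules that depend only on $k$, the weights and the family of consistent subsets of $S$.

---

**Algorithm 1** (Attack correction with $m$ registers)

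Start with $\omega_i=1$ for all $i$. For $k=1,2,\dots$:

1. Rebuild $r_S^{k-1}$ from the registers and append the new samples $r_S(k-1)$. Determine the consistent subsets of $S$.
2. **While** $S\neq\emptyset$ and Lemma V.2(a) holds for some $u$:
   - replace $\omega$ by $\omega-\alpha u$, where $\alpha=\min\{\omega_i/u_i:u_i>0\}$;
   - round each weight down to a multiple of $\varepsilon$, and update $S$.
3. Choose $\mathcal H$ as in Lemma V.2(b), or $\mathcal H=\emptyset$ if $S=\emptyset$. Keep $(\omega,\mathcal H)$ as the mode. In the registers, keep the entries of $r_S^k$ on an information set of $\mathcal D_k(S,\mathcal H)$.
4. Choose a consistent $J\subseteq S$ with the largest weight $\omega(J)$. **Output** a solution $\hat x$ of $\Phi_J^k\hat x=r_J^k$.

---

Each pass through the loop in Step 2 removes at least one sensor from $S$. There are therefore at most $N$ passes in the entire run.

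**Lemma V.3 (Realization).** *Algorithm 1 is a switched linear corrector of order $m$. Its mode can be stored in $O(N^2+N\log m)$ bits.*

*Proof.* By Lemma V.2, Step 3 is possible when the loop ends, and it stores at most $m$ numbers. Given $k$ and the mode, $r_S^k$ is a linear function of these numbers. This justifies Step 1 at the next time and shows that the output depends only on $k$, the mode and the registers.

The consistency of a set is decided by the vanishing of finitely many linear forms in the old registers and the new samples. These tests and the old mode determine the new mode. The new registers are entries of the rebuilt array, so they are linear in the old registers and the new samples.

Finally, $\omega$ takes $N\lceil\log_2(mN^2+1)\rceil$ bits and $\mathcal H$ takes $O(N^2)$ bits. ∎

The algorithm may discard unattacked sensors. The next lemma shows that it removes a proportionate amount of weight from the attacked ones when it does so.

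**Lemma V.4 (Removed weight).** *Let $T=\operatorname{supp}(\eta)$ and $\rho_i=1-\omega_i$. At every stage,*

$$\rho(\mathcal N)<\frac{\rho(T)}{\kappa}+\frac1m . \tag{2}$$

*Proof.* The set $S\setminus T$ is consistent. Every vector $u$ used in Step 2 therefore satisfies $u(T)\ge1-\theta=\kappa$. So the total weight removed by subtraction is at most $\rho(T)/\kappa$. Each pass loses less than $N\varepsilon$ by rounding, so the total rounding loss is less than $N^2\varepsilon=1/m$. ∎

We also need the following fact about integers $t$ and $s$:

$$t<\kappa s\quad\Longrightarrow\quad \frac t\kappa+\frac1m\le s . \tag{3}$$

It holds because $s-t/\kappa$ is then a positive multiple of $1/(m+1-n)$, and $m+1-n\le m$.

### C. Attack correction for a general system

**Theorem V.5 (Main result).** *Let $\Sigma$ be any system as in Section III, and let $n\le m\le2n-1$. Algorithm 1 corrects $t$ attacks at time $k$ whenever*

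$$t<\Bigl(1-\frac{n}{m+1}\Bigr)\delta_k .$$

*In particular:*

1. *A single corrector of order $2n-1$ works for all pairs $(t,k)$ that satisfy the necessary condition (1).*
2. *If $2t<\delta$, then order $\lfloor n\delta/(\delta-t)\rfloor$ suffices to correct $t$ attacks at time $n$.*

*Proof.* Let $T=\operatorname{supp}(\eta)$ with $|T|\le t$, and let $J$ and $\hat x$ be chosen in Step 4 at time $k$. Since $S\setminus T$ is consistent, the maximality of $\omega(J)$ gives $\omega(\bar J)\le\omega(T)$. Since $m\le 2n-1$, we have $1/\kappa\ge2$. Using (2) and (3),

$$
\begin{aligned}
|T\cup\bar J|&=\rho(T\cup\bar J)+\omega(T\cup\bar J)\\
&\le\rho(\mathcal N)+2\omega(T)\\
&<\frac{\rho(T)+\omega(T)}{\kappa}+\frac1m\\
&=\frac{|T|}{\kappa}+\frac1m\ \le\ \delta_k .
\end{aligned}
$$

For $i\notin T\cup\bar J$ we have $\Phi_i^kx=r_i^k=\Phi_i^k\hat x$. Thus $\Phi_i^k(x-\hat x)\ne0$ for fewer than $\delta_k$ sensors, and $\hat x=x$ by Definition III.1.

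Statement 1 is the case $\kappa=1/2$. For statement 2, take $m=\lfloor n\delta/(\delta-t)\rfloor$. Then $n\le m\le2n-1$, and the inequality $m+1>n\delta/(\delta-t)$ is equivalent to $t<\kappa\delta$. ∎

Since $\delta_n=\delta$, the algorithm may stop reading at time $n$ and propagate its estimate with $A$. A finite clock is therefore enough.

**Remark V.6 (Finite alphabets).** The method also covers nonlinear deterministic systems with a finite set $\mathcal X$ of initial states. Here $\Phi_i^k$ maps a state to the first $k$ outputs of sensor $i$, and $\delta_k$ is the least number of sensors on which two distinct states differ by time $k$.

Run the algorithm with $\theta=\kappa=1/2$ and $\varepsilon=N^{-2}$. When (a) fails, take $\mu$ and $\mathcal H$ from the minimax argument, and let $d$ be uniformly distributed on the finite set $\mathcal D=\mathcal D_k(S,\mathcal H)$. Shearer's entropy inequality [12] states that $\sum_J\mu_JH(d_J)\ge pH(d)$ if every index lies in $J$ with probability at least $p$. With $p=1/2$ and $H(d_J)\le\log_2|\mathcal X|$, it gives $|\mathcal D|\le|\mathcal X|^2$.

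Step 3 now stores the position of $r_S^k$ in an enumeration of $\mathcal D$. The proof of Theorem V.5 gives $|T\cup\bar J|<2t+1$. Hence $2\log_2|\mathcal X|+O(N^2)$ bits, besides the clock, suffice whenever $2t<\delta_k$.

### D. Comparison with the literature

The decoder of [3] attains (1) by storing all $Nk$ samples. The method of [4] runs an observer for each of a combinatorial number of sensor subsets. The designs in [5], [6] reduce the memory to $O(Nn)$, which is also the cost of Algorithm 2 in [1]. Switching observers such as [7] save memory by trying attack patterns in succession, and their guarantees are asymptotic. Theorem V.5 combines the latency of [3] with a number of real registers that is independent of $N$ and $t$.

An update of Algorithm 1 may examine exponentially many subsets. Finding the sparsest explanation of the received data is NP-hard in general, although it is tractable for special classes of systems [8]. We claim no improvement in running time.

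Several ingredients are classical. Cancelling weight while preserving a majority comes from Boyer and Moore [9], and its extension to smaller frequencies from Misra and Gries [10]. Subtracting weight vectors is the local-ratio technique [11]. The dimension count in Lemma V.2 is a linear form of Shearer's inequality [12]. The estimate in Theorem V.5 follows the pattern of generalized minimum distance decoding [13], and Theorem IV.1 is a Singleton-type bound [14]. The new step is the alternative in Lemma V.2: when no cancellation is available, duality supplies a short description of all the retained data.

## VI. Lower bounds for nonlinear correctors

The lower bounds in this section apply to every corrector in the sense of Definition III.2.

**Lemma VI.1 (Dimension count).** *Suppose that the first $k$ received samples depend affinely on a parameter $v\in\mathbb R^p$. If every value of $(q_k,z_k)$ arises from only finitely many $v$, then $m\ge p$.*

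*Proof.* The modes partition $\mathbb R^p$ into finitely many semialgebraic sets, one of which has dimension $p$. On that set, $v\mapsto z_k$ is semialgebraic and has finite fibres. Such a map preserves dimension [15, Chapter 4], so $p\le m$. ∎

Taking $v=x$ and $\eta=0$ shows that correction always requires $m\ge n$. The order in Theorem V.5 is therefore within a factor of two of the minimum, for every system.

### A. Lists of candidate states

When half or more of the sensors may be attacked, the state is no longer determined. One can still ask for a finite list that contains it.

**Theorem VI.2 (List correction).** *Let $\Sigma$ be maximally secure, let $0\le t<N$, and put $L=\lfloor N/(N-t)\rfloor$.*

1. *There is a switched linear corrector of order $\lfloor nN/(N-t)\rfloor$ whose output at time $n$ is a list of at most $L$ states, containing $x$ whenever $\|\eta\|\le t$.*
2. *Suppose that the output of a corrector at some fixed time is a finite list containing $x$ whenever $\|\eta\|\le t$. Then its order is at least $nL$.*

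*If $N-t$ divides $N$, the minimal order is therefore exactly $nN/(N-t)$.*

*Proof.* For statement 1, run Steps 1–3 of Algorithm 1 with $m=\lfloor nN/(N-t)\rfloor$. Then $t<\kappa N$. Let $T=\operatorname{supp}(\eta)$. By (2) and (3),

$$\omega(\mathcal N)=N-\rho(\mathcal N)>\frac{|T|-\rho(T)}{\kappa}=\frac{\omega(T)}{\kappa}.$$

Hence $\omega(\mathcal N)>0$ and $\omega(\bar T)>\theta\,\omega(\mathcal N)$. At time $n$, output every $x'$ for which

$$\omega\bigl(\{i\in S:\Phi_i^nx'=r_i^n\}\bigr)>\theta\,\omega(\mathcal N).$$

The true state is on this list. Every $\Phi_i^n$ is invertible, so the displayed sets are disjoint for different $x'$. The list thus has fewer than $1/\theta=(m+1)/n$ members, and hence at most $\lfloor m/n\rfloor=L$.

For statement 2, choose $L$ disjoint groups of $N-t$ sensors. Let group $j$ report the trajectory of a state $x^{(j)}$, and let any remaining sensors report zero. Each $x^{(j)}$ explains this signal with at most $t$ attacks, so each must be on the list. A given memory content therefore arises from only finitely many tuples $(x^{(1)},\dots,x^{(L)})\in\mathbb R^{nL}$. Now apply Lemma VI.1. ∎

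In particular, for even $N$ and $t=N/2$, exactly $2n$ registers are needed.

### B. Two stronger tasks

Theorem V.5 recovers the trajectory, but it need not reveal which sensors were attacked in the past. Also, its latency is the best that can be guaranteed against all attacks, whereas a particular received signal may determine the state sooner. Storing the first $n$ samples of every sensor removes both limitations. We now show that memory of this order is unavoidable.

Say that the data *determine the state at time $k$* if exactly one $x$ satisfies $\Phi_i^kx=r_i^k$ for at least $N-t$ sensors.

**Theorem VI.3 (Identification and early decisions).** *For all $h,t\ge1$ there is a maximally secure system with $n=2h$ and $N=2t+1$ for which the following hold, with attacks restricted to $\|\eta\|\le t$.*

1. *A corrector whose output always equals $\operatorname{supp}(\eta)$ from some time onward has order at least $th$.*
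2. *Let $0\le\Delta<h$. A corrector that outputs $x$ at time $k+\Delta$ whenever the data determine the state at time $k$ has order at least $(t+1)(h-\Delta-1)$.*

*Proof.* Write $x=(a,b)$ with $a,b\in\mathbb R^h$. There are $t$ sensors of a first type, which read the entries of $a,b,a,b,\dots$ in order. The other $t+1$ sensors, of a second type, read the entries of $b,a,b,a,\dots$. This is a cyclic shift register. Each sensor reads all of $x$ in $n$ steps, so the system is maximally secure.

For statement 1, let the second-type sensors report zero during the first $h$ steps. Let the first-type sensors report arbitrary vectors $a_1,\dots,a_t\in\mathbb R^h$. Suppose that two tuples $(a_j)$ and $(a_j')$ with $a_i\ne a_i'$ lead to the same memory content at time $h$.

Continue both signals with the true outputs of the state $(a_i,0)$. Both then have attack weight at most $t$. Sensor $i$ is unattacked in the first and attacked in the second, yet the outputs of the corrector coincide from time $h$ onward. This is a contradiction. The memory at time $h$ therefore determines the tuple, and Lemma VI.1 gives $m\ge th$.

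For statement 2, let the first-type sensors report zero during the first $h$ steps. For $j=1,\dots,t+1$, let the $j$-th sensor of the second type report a vector $b_j\in\mathbb R^h$. Fix the first $\Delta+1$ entries of $b_j$ to equal $j$, and leave the others free. Pick an index $j$, and continue with the true outputs of the state $(0,b_j)$. The attack has weight $t$.

The second-type sensors disagree pairwise in their first sample. A state that matches $t+1$ sensors must therefore match all first-type sensors and exactly one second-type sensor. The next sample of a first-type sensor equals $j$ and identifies that sensor. So the data determine the state at time $h+1$, and the corrector must output $(0,b_j)$ at time $h+1+\Delta$.

The samples $r(h),\dots,r(h+\Delta)$ equal $j$ on the first type and $0$ on the second. They do not depend on the free entries. The memory at time $h$ must therefore determine $b_j$, and this holds for every $j$. There are $(t+1)(h-\Delta-1)$ free entries, so Lemma VI.1 gives the claim. ∎

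## VII. Examples

### A. Example 1

This example shows that a switched linear corrector can need more than $n$ registers even when $2t<N$. Let

$$y_i(k)=x_1+(-1)^k\,i\,x_2,\qquad i=1,2,3 .$$

Here $n=2$, $\delta_1=2$ and $\delta_2=3$, so one attack can first be corrected at time 2. A linear corrector needs six registers by Theorem IV.1, while Algorithm 1 uses three.

**Proposition VII.1.** *Every switched linear corrector that corrects one attack on this system at time 2 has order at least three.*

*Proof.* Suppose that $m\le2$, and write $d=r(0)$. There is a set $U\subseteq\mathbb R^3$, the complement of finitely many planes, on which $q_1$ is constant and $z_1=Kd$ for a fixed matrix $K$. Choose $0\ne e\in\ker K$.

For $i\ne j$, let $x_{ij}(d)$ be the state with $y_i(0)=d_i$ and $y_j(0)=d_j$. Its output $y_i(1)$ is

$$f_{ij}(d)=\frac{2i\,d_j-(i+j)d_i}{i-j}.$$

Choose $i$ to maximize $|e_i|/\sqrt i$, and let $j,l$ be the other two indices. Then $e_i\ne0$. Also $f_{ij}(e)\ne0$, because otherwise

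$$\frac{|e_j|}{\sqrt j}=\frac{i+j}{2\sqrt{ij}}\,\frac{|e_i|}{\sqrt i}>\frac{|e_i|}{\sqrt i}.$$

In the same way $f_{il}(e)\neq0$. Define

$$d'=d+\beta(d)e,\qquad \beta(d)=\frac{f_{ij}(d)-f_{il}(d)}{f_{il}(e)} .$$

Then $Kd'=Kd$ and $f_{il}(d')=f_{ij}(d)$. The linear map $d\mapsto d'$ has determinant $1+\beta(e)=f_{ij}(e)/f_{il}(e)\neq0$. The form $\beta$ is nonzero, since its coefficient of $d_j$ is nonzero. We can therefore choose $d$ with $d,d'\in U$ and $\beta(d)\ne0$.

The states $x=x_{ij}(d)$ and $x'=x_{il}(d')$ are different, because $d_i\ne d_i'$, but they have the same output $y_i(1)$. Choose $r(1)$ to match $x$ on sensors $i,j$ and $x'$ on sensors $i,l$. The history $(d,r(1))$ comes from $x$ with an attack on sensor $l$. The history $(d',r(1))$ comes from $x'$ with an attack on sensor $j$. Both leave the same memory content, a contradiction. ∎

### B. Example 2

The voltage-source converter in [1, Section VIII-B] has $n=N=6$ and is reported there to be maximally secure. Keeping one state estimate per sensor takes 36 registers.

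For $t=2$, the best linear corrector has order 18 by Theorem IV.1, whereas order 9 suffices by Theorem V.5. For $t=3$, Theorem VI.2 gives a list of at most two candidates with 12 registers. No corrector of lower order can guarantee a finite list containing the state at any fixed time.

## VIII. Conclusions and future work

For a maximally secure system with $N=2t+1$, the memory of the majority vote in [1] is optimal as long as it is updated linearly. With switching, $2n-1$ real registers and a finite mode suffice for every noise-free system, at the best guaranteed latency. This saving is specific to recovering the trajectory. Identifying all attacked sensors, or deciding at the earliest time allowed by each signal, can require $\Omega(tn)$ registers.

For unique correction and large $n$, we have not determined the worst-case constant between $n$ and $2n$ registers. It also remains open whether $O(n)$ registers and latency $n$ can be combined with deterministic polynomial-time updates for all maximally secure systems. Finally, Algorithm 1 relies on exact consistency tests, so an extension to noisy measurements would need a new argument.
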